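# On the worst-case regret of the Exp3 algorithm with a constant learning rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Exp3 is used as a model of an individual, its learning rate need not be tuned to the length $n$ of the experiment, and the classical regret bound is then linear in $n$. We ask how long a schedule of losses, written before the experiment, can keep such a learner undecided. We show that, for every constant learning rate and every number of arms, the largest expected regret over all schedules with values in $[0,1]$ is of exact order $n/\log^* n$, where $\log^*$ is the iterated logarithm. The proof rests on a lower bound for the dispersion of the estimated losses that holds for every schedule. We also deduce that no schedule allows the learning rate to be estimated with an error below $\exp(-Cn/\log^* n)$.

## 1 Introduction

### 1.1 Context

An experimenter wants to measure the learning rate of an animal facing two levers. After a few trials the animal settles on one lever, and its later choices say very little. Aubert, Lehéricy and Reynaud-Bouret (2023) made this precise for Exp3 with a constant learning rate. If one of two arms has zero loss and the other a fixed positive loss, the probability of an error decreases as a tetration in the number of errors already made. Their positive results, like the penalized likelihood bounds of Aubert et al. (2025), use only the initial period during which all probabilities stay above a threshold.

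The natural reaction is to vary the penalties. One could reverse them, make them equal, make them tiny, or combine these devices on many time scales. How long can a schedule fixed in advance keep the learner undecided, and how much can it make the learner lose?

We show that the tetration survives every such design, and that both quantities have order $n/\log^* n$.

### 1.2 Why a constant learning rate?

The usual bound on the expected regret of Exp3 with $K$ arms is $\log K/\eta+\eta Kn/2$ (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012). It is linear when $\eta$ is constant. Exponential weights with full information does suffer linear regret in that case, so one might expect the same with bandit feedback.

Positive results for constant step sizes are known in restricted environments. Bailey and Piliouras (2019) obtain sublinear regret for gradient descent playing against itself in $2\times2$ zero-sum games. Mei et al. (2024) prove that the gradient bandit algorithm converges for any constant rate when the rewards are i.i.d. D'Andrea, Gensbittel and Renault (2024) study exponential weights with constant rates in games with full feedback. On the negative side, Dani and Hayes (2006) give lower bounds for Exp3 against schedules that react to the learner.

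To our knowledge, the worst-case order over all schedules fixed in advance had not been determined.

### 1.3 Contributions

In Section 3, we show that the estimated losses of any two arms move apart, whatever the schedule. In Section 4, we deduce that the total hesitation between two arms is $O(n/\log^* n)$.

Section 5 contains the main result: the worst-case regret is $\Theta(n/\log^* n)$. In Section 6, we return to the estimation of the learning rate.

## 2 Model and notation

### 2.1 Notation

There are $K\ge2$ arms and $n$ rounds $t=0,\dots,n-1$. A *schedule* is a deterministic array of losses $\pi_{i,t}\in[0,1]$. The arm drawn at round $t$ is $I_t$, and $\mathcal F_t=\sigma(I_0,\dots,I_{t-1})$. The regret is
$$\mathrm{Reg}_n(\pi)=\mathbb E\sum_{t<n}\pi_{I_t,t}-\min_i\sum_{t<n}\pi_{i,t}.$$

We write $\log^* n$ for the least $k\ge1$ such that the $k$-th iterate of $\log$ at $n$ is at most $1$. The learning rate $\eta>0$ is fixed, and we put $b=\max(1,\eta)$ and $a_{i,t}=\eta\pi_{i,t}$. Unless stated otherwise, the constants $c,C>0$ and those implicit in $O(\cdot)$ depend only on $\eta$.

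### 2.2 Learning model: the Exp3 algorithm

Let $Y_{i,t}$ be $\eta$ times the estimated cumulative loss of arm $i$. At round $t$, the learner draws $I_t$ from $p_t$ and updates $Y$, where
$$p_{i,t}=\frac{e^{-Y_{i,t}}}{\sum_je^{-Y_{j,t}}},\qquad Y_{i,t+1}=Y_{i,t}+\frac{a_{i,t}}{p_{i,t}}\mathbb 1_{I_t=i}.$$
The algorithm starts from $Y_0=0$. Sections 3 and 4 allow any deterministic $Y_0\in\mathbb R^K$, so their results also apply conditionally on any interval of rounds.

Each $Y_i$ is nondecreasing, and
$$\mathbb E[Y_{i,t+1}-Y_{i,t}\mid\mathcal F_t]=a_{i,t}.\tag{1}$$
Put $Z_t=-\log\sum_je^{-Y_{j,t}}$, and call $G_{i,t}=Y_{i,t}-Z_t=-\log p_{i,t}$ the *gap* of arm $i$. If the arm drawn has probability $p$ and scaled loss $a$, Jensen's inequality gives
$$Z_{t+1}-Z_t=-\log(1-p+pe^{-a/p})\in[0,a].\tag{2}$$
A gap can therefore jump by an amount exponential in its value, but it decreases by at most $b$ per round.

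## 3 Dispersion of the estimated losses

### 3.1 A lower bound for every schedule

Fix two of the $K$ arms, labelled $1$ and $2$. Put
$$X_t=Y_{1,t}-Y_{2,t},\qquad u_t=a_{1,t},\qquad v_t=a_{2,t},$$
$$U=\sum_{t<n}u_t,\quad V=\sum_{t<n}v_t,\quad S=U+V,\quad \Theta=U-V,\quad \Phi=\mathbb E|X_n|+|X_0|.$$
By (1), $\Phi\ge|\Theta|$. The next result remains informative when the two arms have the same total loss.

**Theorem 3.1.** There is $D\ge1$, depending only on $\eta$, such that for every $n$, schedule and initial state,
$$\Phi\ge\frac{S^2}{\nu(\log^* n)\,S+Dn},\qquad\text{where }\nu(k)=2k+Dk^{2/3}.$$

*Proof.* See Section A.1 of the Appendix. ∎

When $S$ is of order $n$, this reads $\Phi\ge(1-o(1))S/(2\log^* n)$. The constant $2$ matters, because it determines the exponent of $\log^* n$ in the next section.

### 3.2 Sketch of proof

1. When $X_t$ is well above $\log n$, one pull of arm 1 throws it far beyond $n$. Probability at that height therefore produces dispersion at the rate $u_t$.
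2. We cut time into blocks of polylogarithmic length. If $\Phi$ is small, the first point shows that $X$ is usually small at the start of a block, and the induction hypothesis applies there.
3. We add the contributions of the blocks using integrated quantiles of $X_t-\mathbb EX_t$. These increase with $t$ because the schedule is deterministic.
4. The schedule may favour different arms in different blocks. To handle this, the induction is carried out on a family of tilted inequalities.

## 4 Time spent hesitating

We measure the hesitation between arms $i$ and $j$ at round $t$ by
$$w_t^{ij}=\min\big(a_{i,t}+a_{j,t},\ \sqrt{p_{i,t}p_{j,t}}\big).$$
It is of order one when both arms are likely and something is at stake. The first term is needed, since a learner who is never penalized stays uniform.

**Theorem 4.1.** For every $n$, schedule, initial state and pair $i\neq j$,
$$\mathbb E\sum_{t<n}w_t^{ij}\le\frac{Cn}{\log^* n}.$$

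*Proof.* See Section A.2 of the Appendix. ∎

The idea is the following. Consider a period of hesitation whose length has iterated logarithm $k$. By Theorem 3.1, it leaves a gap that takes on average a fraction $1/k$ of that length to close. Each level of the tower thus multiplies the density of hesitation by about $1-1/k$, and the product of these factors is of order $1/\log^* n$.

## 5 Worst-case regret

### 5.1 The exact order

**Theorem 5.1.** Let $\eta>0$ and $K\ge2$. There are $C=C(\eta)$ and $c=c(\eta,K)>0$ such that, for all large $n$,
$$c\,\frac{n}{\log^* n}\ \le\ \sup_\pi\mathrm{Reg}_n(\pi)\ \le\ CK^2\frac{n}{\log^* n}.$$
The lower bound is attained by the constant losses $\pi_1=\dots=\pi_{K-1}=1$ and $\pi_K=1-1/(8\log^* n)$.

*Proof.* Let $\mu_t=a_{I_t,t}-(Z_{t+1}-Z_t)\ge0$ be the scaled mixability gap (van Erven et al., 2011). By (1), for every arm $i$,
$$\eta\,\mathbb E\sum_{t<n}(\pi_{I_t,t}-\pi_{i,t})=\mathbb E\sum_{t<n}\mu_t-\mathbb EG_{i,n}+\log K.\tag{3}$$
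Using $e^{-a/p}\le e^{-a}$ in (2), we get $\mu_t\le\log(1+(1-p)(e^a-1))\le e^\eta a(1-p)$. Hence
$$\mathbb E[\mu_t\mid\mathcal F_t]\le e^\eta\sum_{i<j}(a_{i,t}+a_{j,t})p_{i,t}p_{j,t}\le C\sum_{i<j}w_t^{ij}.\tag{4}$$
Since $G_{i,n}\ge0$, Theorem 4.1 gives the upper bound. For the lower bound, see Section A.3 of the Appendix. ∎

By (3) and (4), the lower bound also shows that the order in Theorem 4.1 is optimal.

### 5.2 Two comparisons

Take $K=2$ and let the losses alternate between $(1,0)$ and $(0,1)$. Exponential weights with full information and the same rate has regret $\frac n4\tanh(\eta/2)$ for even $n$. At a fixed learning rate, bandit feedback therefore gives an asymptotically smaller worst-case regret than full information.

The schedule must also be fixed in advance. Suppose that the experimenter always gives loss $1$ to the more likely arm and loss $0$ to the other, in the spirit of Dani and Hayes (2006). Then $|X_t|\le2\eta$ for all $t$. The gaps stay bounded and $\mathbb E\mu_t$ stays bounded below, so (3) is linear in $n$.

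## 6 Consequence for the estimation of the learning rate

Let $\mathbb P^\eta_n$ be the law of the $n$ choices. Aubert et al. (2023) exhibit learning rates that are hard to distinguish for one particular schedule. The following bound is much smaller than theirs, but it covers all schedules.

**Proposition 6.1.** There is $C=C(\eta,K)$ such that, for every $n$ and every schedule,
$$|\eta'-\eta|\le e^{-Cn/\log^* n}\quad\Longrightarrow\quad\|\mathbb P^\eta_n-\mathbb P^{\eta'}_n\|_{TV}\le\tfrac12.$$

*Proof.* See Section A.4 of the Appendix. ∎

Under one of these two rates, any estimator errs by at least $|\eta'-\eta|/2$ with probability at least $1/4$. In particular, no design fixed in advance gives an error exponentially small in $n$. We do not claim that this bound is attained.

## 7 Conclusion

Exp3 with any constant learning rate has worst-case regret of order $n/\log^* n$. The tetration first observed for one pair of constant losses thus governs the algorithm under every schedule. The effect is asymptotic, since $\log^* n$ is tiny in any real experiment. The optimal dependence of the constants on $K$ and $\eta$ remains open.

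# A MISSING PROOFS

All quantities produced by the algorithm take finitely many values, so they are integrable.

## A.1 Dispersion

For a block of rounds $B=[t,t')$, we write $U_B,V_B,S_B,\Theta_B$ for the sums over $B$. We often use $p_{1,t}\le1/(1+e^{X_t})$.

### A.1.1 Integrated quantiles

Let $Q_t$ be the quantile function of $X_t$. For $0<q<1$, put
$$T_t(q)=\int_q^1\big(Q_t(r)-\mathbb EX_t\big)\,dr,\qquad j_B(q)=T_{t'}(q)-T_t(q).$$
Note that $T_0=0$. We have $\mathbb E(X_t-y)^+\ge\int_q^1(Q_t(r)-y)\,dr$, with equality at $y=Q_t(q)$. This gives the classical formula (Rockafellar and Uryasev, 2000)
$$T_t(q)=\min_y\big\{\mathbb E(X_t-y)^++(1-q)(y-\mathbb EX_t)\big\}=\tfrac12\min_y\mathbb E\big[|X_t-y|+(2q-1)(X_t-y)\big],\tag{5}$$
with the minimum attained at $y=Q_t(q)$.

Exchanging the two arms replaces $X$ by $-X$ and $q$ by $1-q$. We call the resulting statements *mirror* statements.

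**Lemma A.1.** Let $B=[t,t')$. Write $X_t=Q_t(\zeta)$, where $\zeta$ is uniform and built from $X_t$ and an independent randomization. Then
$$j_B(q)\ge\mathbb E\big[(X_{t'}-Q_{t'}(q))^+\mathbb 1_{\zeta\le q}\big]\ge0.\tag{6}$$
If $\ell_t$ is the average of $Q_t$ over $[q_1,q_2]$, then
$$\ell_{t'}\le\ell_t+\Theta_B+\frac{j_B(q_1)}{q_2-q_1}.\tag{7}$$

*Proof.* Use the first form of (5) at time $t'$, with $y=Q_{t'}(q)$. On $\{\zeta>q\}$, bound $(X_{t'}-y)^+$ below by $X_{t'}-y$. Since $\Theta_B$ is deterministic,
$$\mathbb E[X_{t'}\mathbb 1_{\zeta>q}]=\int_q^1Q_t+(1-q)\Theta_B,$$
and (6) follows. For (7), write $\ell_t=\mathbb EX_t+(T_t(q_1)-T_t(q_2))/(q_2-q_1)$ and use $j_B(q_2)\ge0$. ∎

### A.1.2 A rough bound

**Lemma A.2.** There is $C_0\ge1$ such that $\Phi\ge S^2/(C_0(S\log^* n+n))$.

*Proof.* Put $L=\log^* n$. We may assume $\Phi\le S/12$, so that $|X_0|\le bn$. Let $\ell_t$ be the average of $Q_t$ over $[1/3,2/3]$, and put
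$$\tilde u_t=u_t\mathbb 1_{\ell_t\ge-b},\qquad\tilde v_t=v_t\mathbb 1_{\ell_t\le b}.$$
Applying (7) in the three cases $\ell_t>b$, $|\ell_t|\le b$ and $\ell_t<-b$ gives
$$\ell_{t+1}^+-\ell_t^+\le\tilde u_t-(v_t-\tilde v_t)+3j_{[t,t+1)}(1/3).$$
Since $T_n\le\mathbb E|X_n|$, summation gives $V\le\sum_t(\tilde u_t+\tilde v_t)+3\Phi$. Adding the mirror inequality, we get $\sum_t(\tilde u_t+\tilde v_t)\ge S/4$.

Let $X'$ come from an independent run with the same schedule and initial state. Then $W=X-X'$ is a martingale. The numbers $\gamma_t=\mathbb E|W_{t+1}|-\mathbb E|W_t|$ are therefore nonnegative, and their sum is at most $2\Phi$.

Fix $t$ with $u=\tilde u_t>0$. Then $\mathbb P(X_t\ge-b)\ge1/3$, and Markov's inequality gives $\mathbb P(-b\le X_t\le8bn)\ge1/6$. Cover this interval by cells $[x_k,x_{k+1})$, where $x_0=-b$ and $x_{k+1}=x_k+ue^{x_k}/2$.

At most $1+2e^{-y}/u$ of the points $x_k$ lie in $[y,y+1)$. Hence at most $C/u$ of them lie below $2\log(2b/u)$. Above that value, $x_{k+1}\ge x_k+e^{x_k/2}$, which is the tetration of Aubert et al. (2023). So there are at most $C(1/u+L)$ cells. By the Cauchy–Schwarz inequality, $X_t$ and $X_t'$ share a cell with probability at least $c/(1/u+L)$.

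Suppose that they do, with $X_t\le X'_t$, say. Then $|W_t|\le u/(2p_{1,t})$, and the conditional mean increment of $|W|$ equals twice the conditional mean of $W_{t+1}^+$. With probability $p_{1,t}(1-p'_{1,t})$, only the first run pulls arm 1, and then $W_{t+1}\ge u/(2p_{1,t})$. The mean increment is thus at least $u(1-p'_{1,t})\ge u/(1+e^b)$.

In all other cases the conditional mean increment is nonnegative. Hence $\gamma_t\ge c\tilde u_t^2/(1+L\tilde u_t)$, and the same holds for $\tilde v_t$. A last application of the Cauchy–Schwarz inequality gives $(S/4)^2\le C\Phi\,(2n+LS)$. ∎

### A.1.3 The induction step

Put $D_0=4C_0$. We say that $(P_N)$ holds at horizon $n$ if, for every schedule, initial state and $\xi\in[-1,1]$,
$$\Phi+\xi\Theta\ge(1-4\xi^2)\frac{S^2}{NS+D_0n}.$$
Since $\Phi\ge|\Theta|$, the inequality is automatic for $|\xi|\ge1/2$. For $|\xi|\le1/2$, its left side is at least $\Phi/2$. So $(P_N)$ weakens as $N$ grows, and by Lemma A.2 it holds with $N=D_0\log^* n$.

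**Proposition A.3.** There is $C_1$ such that the following holds for all large $N$. Suppose that $\log^* n\le N$ and $N^6\le\log\log n$, and that $(P_N)$ holds at all horizons up to $(\log n)^3$. Then $(P_{N'})$ holds at horizon $n$, with $N'=N+2+C_1N^{-1/3}$.

*Proof.* If $S\le n/N$, Lemma A.2 gives $\Phi/2\ge S^2/(D_0n)$, which suffices. So assume $S>n/N$, and put
$$\delta=N^{-1/3},\qquad M=N+D_0n/S\in[N,CN],\qquad M'=M+2+C_1\delta.$$
Suppose that $\Phi+\xi\Theta-(1-4\xi^2)S/M'$ takes a negative value, and let $\xi$ be its minimizer on $[-1,1]$. Then $|\xi|<1/2$, so
$$\Theta=-8\xi S/M',\qquad\Phi<(1+4\xi^2)S/M'.\tag{8}$$
Since $|\Theta|\le\Phi$, both numbers $c_\pm=1+4\xi^2\pm8\xi$ are positive. This forces $|\xi|<1/7$. Put $\chi=1-4\xi^2$. Note also that $|X_0|\le\Phi\le2S/M\le bn$.

**Step 1: choice of the blocks.** Let $A=\lceil N^5\rceil$. We write $\mathrm{err}$ for any term that is $O(n/(A\delta))$, and hence $O(S/N^3)$.

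The ranges $(h,A^2h]$, for $h=\lceil(\log n)^2\rceil A^{2k}$ and $0\le k<A$, are disjoint. For one of them, $m(t)=\mathbb P(h<|X_t|\le A^2h)$ satisfies $\sum_{t<n}m(t)\le n/A$. Fix this $h$, and put $H=Ah$ and $R=A^2h$. Since $A^{2A}\le\log n$, we have $2H\le(\log n)^3$.

Cut $[0,n)$ at the points of $[H,n-H]$ that lie in one residue class modulo $H$. The blocks have lengths in $[H,2H]$. For $B=[t,t')$, put
$$\alpha_B=\mathbb P(X_t>h),\quad\beta_B=\mathbb P(X_t<-h),\quad\Delta_B=\alpha_B+\beta_B,\quad e_B=m(t)+m(t')+8b/A.$$
By averaging, we can choose the residue class so that $\sum_B|B|e_B\le Cn/A$.

By Markov's inequality,
$$\mathbb P\big(Y_1+Y_2\text{ increases by at least }R/2\text{ over }B\mid\mathcal F_t\big)\le8b/A.\tag{9}$$
It follows that
$$\mathbb P(|X_{t'}|>h)\le\Delta_B+e_B,\qquad\mathbb P(X_{t'}>3R/4)\le\alpha_B+8b/A.\tag{10}$$

**Step 2: large values produce dispersion.** We claim that, for $1/A\le\rho\le1/2$,
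$$j_B(1-\rho)\ge U_B(\alpha_B-\rho)-C|B|e_B.\tag{11}$$
By Markov's inequality, $y=Q_{t'}(1-\rho)$ satisfies $y\le X_0+U/\rho\le2bnA$.

Condition on $\mathcal F_t$, with $X_t>R$. Let $\tau$ be the first round $r\in B$ at which $I_r=1$, $X_r>R/2$ and $u_r\ge1/A$, with $\tau=\infty$ if there is none. The jump $J$ made at round $\tau$ satisfies
$$J\ge e^{R/2}/A\ge\max(R,3bnA^2).$$
By Jensen's inequality, on $\{\tau<\infty\}$,
$$\mathbb E[(X_{t'}-y)^+\mid\mathcal F_{\tau+1}]\ge J-3bnA\ge(1-1/A)J.$$
Moreover, by (9),
$$\mathbb E[J\mathbb 1_{\tau<\infty}\mid\mathcal F_t]=\sum_{r\in B:\,u_r\ge1/A}u_r\,\mathbb P(\tau\ge r,\ X_r>R/2\mid\mathcal F_t)\ge U_B-C|B|/A.$$
Since $\mathbb P(X_t>R,\ \zeta\le1-\rho)\ge\alpha_B-m(t)-\rho$, (6) gives (11).

Sum (11) over the blocks with $\rho=1/A$. By (5) with $y=0$, $T_n(1-1/A)\le\mathbb EX_n^++\mathrm{err}$. Also $\mathbb EX_n^+\le(\Phi+\Theta)/2$. With the mirror statement, we obtain
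$$2\sum_BU_B\alpha_B\le\Phi+\Theta+\mathrm{err},\qquad2\sum_BV_B\beta_B\le\Phi-\Theta+\mathrm{err}.\tag{12}$$

**Step 3: scores.** Let $\kappa=8\delta^2$, and define $q_0$ by $(1-\kappa)(2q_0-1)=\xi$. Put
$$k_B=\tfrac12\sum_{q\in\{\delta,\,4\delta,\,1-4\delta,\,1-\delta\}}j_B(q),\qquad\sigma_B=2(1-\kappa)j_B(q_0)+\kappa k_B.$$
By (5) with $y=0$,
$$\sum_B\sigma_B\le\mathbb E|X_n|+\xi\,\mathbb EX_n\le\Phi+\xi\Theta-|X_0|/2.\tag{13}$$
We compare the scores $\sigma_B$ with the targets
$$\theta_B=\chi\Big(\frac{2S_B}M-\frac{NS_B+D_0|B|}{M^2}\Big).$$
These satisfy $\sum_B\theta_B=\chi S/M$ and $\theta_B\le2S_B/N$.

Call a block *discarded* if $e_B>\delta/4$. The discarded blocks have total length $\mathrm{err}$. Call any other block *light* if $\Delta_B\le\delta/2$, *medium* if $\delta/2<\Delta_B\le10\delta$, and *heavy* otherwise.

**Step 4: light and medium blocks.** For a light block, put $\kappa_B=0$ and $\sigma_B^\circ=\sigma_B$. For a medium block, put $\kappa_B=\kappa$ and $\sigma_B^\circ=\sigma_B-\kappa k_B$. In both cases $\kappa_B\le16\delta\Delta_B$. We drop the index $B$ from $\alpha,\beta,\Delta$.

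By (10), $|Q_{t'}(q)|\le h$ for every $q$ that appears in $\sigma_B^\circ$. Use (5) with $y=Q_{t'}(q)$ at time $t'$, and with $y=0$ at time $t$. This gives
$$\sigma_B^\circ\ge(1-\kappa_B)\big(\mathbb E|X_{t'}|-\mathbb E|X_t|\big)+\xi\Theta_B-2h.$$
On $\{\pm X_t>h\}$, the conditional mean increment of $|X|$ is at least $\pm\Theta_B$. On $\{|X_t|\le h\}$, we apply $(P_N)$ to the block with a parameter $\xi'\in[-1,1]$. Put $z=(1-\kappa_B)(1-\Delta)$ and, when $S_B>0$, $M_B=N+D_0|B|/S_B$. Then
$$\sigma_B^\circ\ge\big[\xi+(1-\kappa_B)(\alpha-\beta)-z\xi'\big]\Theta_B+z(1-4\xi'^2)\frac{S_B}{M_B}-4h.$$

Let $\tilde c_\pm=c_\pm+C_2\delta$, where $C_2$ is chosen below and $N$ is large enough that $C_2\delta\le1$. Put
$$\lambda_B=\frac2M(\tilde c_+\alpha U_B+\tilde c_-\beta V_B)=\frac{(\tilde c_+\alpha+\tilde c_-\beta)S_B+(\tilde c_+\alpha-\tilde c_-\beta)\Theta_B}{M}.$$
Choose $\xi'$ by
$$z\xi'=\xi+(1-\kappa_B)(\alpha-\beta)+(\tilde c_+\alpha-\tilde c_-\beta)/M.$$
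Then $|\xi'|\le1$, and the terms in $\Theta_B$ cancel:
$$\sigma_B^\circ+\lambda_B\ge z(1-4\xi'^2)\frac{S_B}{M_B}+(\tilde c_+\alpha+\tilde c_-\beta)\frac{S_B}M-4h.$$

We have $z=1-\Delta+O(\delta\Delta)$ and $z\xi'=\xi+\alpha-\beta+O(\delta\Delta)$. Expanding, we find
$$z(1-4\xi'^2)=\chi(1-x),\qquad\text{where }\chi x=c_+\alpha+c_-\beta+O(\delta\Delta).$$
The implicit constants do not depend on $C_2$. By the inequality of arithmetic and geometric means,
$$\frac{1-x}{M_B}\ge\frac{2\sqrt{1-x}}M-\frac{M_B}{M^2}\ge\frac{2-x-x^2}M-\frac{M_B}{M^2}.$$
Since $x^2=O(\delta\Delta)$, a large enough $C_2$ ensures that $\tilde c_+\alpha+\tilde c_-\beta\ge\chi(x+x^2)$. Hence
$$\sigma_B^\circ\ge\theta_B-\lambda_B-4h.\tag{14}$$
If $S_B=0$, (14) holds because $\theta_B\le0$.

Finally, (12) and (8) give
$$\sum_B\lambda_B\le\frac{2(1+4\xi^2)\Phi+16\xi\Theta+2C_2\delta\Phi}M+\mathrm{err}\le(2+C\delta)\frac{\chi S}{M^2},\tag{15}$$
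where we used $(1+4\xi^2)^2-64\xi^2\le\chi$.

**Step 5: heavy blocks.** Let $\ell_t$ be the average of $Q_t$ over $[1-4\delta,1-3\delta]$, and put $\Lambda_t=(\ell_t-3R/4)^+$. Consider any block $B=[t,t')$.

- If $\alpha_B\le2\delta$, then $\Lambda_{t'}=0$ by (10).
- If $\alpha_B>2\delta$, then $\Lambda_{t'}-\Lambda_t\le U_B+j_B(1-4\delta)/\delta$ by (7). Also, $\delta U_B\le j_B(1-\delta)+C|B|e_B$ by (11).
- If $\alpha_B>5\delta$ and $B$ is not discarded, then $\mathbb P(X_t>R)>4\delta$, so $\ell_t\ge R$. Since $V_B\le R/4$, the previous bound on $\Lambda_{t'}-\Lambda_t$ improves by $V_B$.

Sum over the blocks, using $\Lambda_0\le X_0^+$ and $\Lambda_n\ge0$. The sum of $S_B$ over the blocks of the third kind is then at most
$$X_0^++\frac2\delta\sum_{\alpha_B>2\delta}\big(j_B(1-\delta)+j_B(1-4\delta)\big)+\mathrm{err}.$$
A heavy block has $\alpha_B>5\delta$ or $\beta_B>5\delta$. Add the mirror bound, and use $\theta_B\le2S_B/N$ and $8/(N\delta)=\kappa$. We get
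$$\sum_{B\text{ heavy}}\theta_B\le\frac{2|X_0|}N+\kappa\sum_{B\text{ not light}}k_B+\mathrm{err}.\tag{16}$$

**Step 6: conclusion.** The terms $\kappa k_B$ in (16) were not used in (14), and the terms $4h$ sum to $\mathrm{err}$. Combining (13)–(16) gives
$$\Phi+\xi\Theta\ge\sum_B\theta_B-\sum_B\lambda_B-\mathrm{err}\ge\frac{\chi S}M\Big(1-\frac{2+C\delta}M\Big).$$
Here $C$ does not depend on $C_1$, since we only used $M'\ge M$. With $C_1=C+1$ and $N$ large, the right side is at least $\chi S/M'$. This contradicts the choice of $\xi$. ∎

### A.1.4 Proof of Theorem 3.1

Take $n_0$ large, and put
$$n_{k+1}=\exp(n_k^{1/3}),\qquad N_0=D_0\log^* n_0,\qquad N_{k+1}=N_k+2+C_1N_k^{-1/3}.$$
For all $k$, we have $\log^* n_{k+1}\le N_k$ and $N_k^6\le\log\log n_k$. By induction, Proposition A.3 shows that $(P_{N_k})$ holds at all horizons up to $n_k$.

Since $n_{k+1}^{1/6}\ge\exp(n_k^{1/6})$, any $n\in(n_k,n_{k+1}]$ satisfies $k\le\log^* n$. Moreover, $N_{k+1}\le2k+C(1+k^{2/3})$. It remains to take $\xi=0$ and $D$ large enough. ∎

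## A.2 Hesitation: proof of Theorem 4.1

Take the pair $(1,2)$, and write $P=\mathbb E\sum_{t<n}w_t^{12}$. Put
$$g_N(U,V,n)=\frac{Sn}{NS+Dn}+N^{-5/4}\big(\sqrt{Un}+\sqrt{Vn}\big).$$
Each of the three terms is concave and homogeneous of degree one, hence superadditive. For large $N$, $g_N\le2n/N$.

The square roots serve an energy increment argument: either they give a gain, or the block averages of the losses are nearly constant. A related idea is the local repetition lemma of Feige, Koren and Tennenholtz (2014).

**Proposition A.4.** Let $N$ be large, let $\delta=N^{-1/16}$, and let $N\le N'\le N+2+\delta$. Let $H\ge N^{10}$ be a power of $2$ with $\nu(\log^* H^3)\le N$, and let $\Gamma\ge2+D$. Suppose that $P\le\Gamma g_N$ at horizon $H$, for all schedules and initial states. Then, for all schedules and initial states,
$$P\le\Gamma(1+C\delta/N)\,g_{N'}\qquad\text{at horizon }n=2^{H^2}.$$

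*Proof.* Put $u=U/n$, $v=V/n$ and $s=u+v$. If $s\le1/N$, then $P\le S\le(2+D)g_{N'}$. So assume $s>1/N$, and put $M=N+D/s\in[N,CN]$ and $g=g_N(U,V,n)$. Then
$$n/M\le g\le(1+C\delta)n/M,\qquad g_{N'}\ge g\big(1-(2+C\delta)/M\big).$$

Cut the horizon into $J=n/H$ blocks, and let $g^{(i)}$ be the value of $g_N$ on block $i$. Call a block *open* if $\max(G_1,G_2)\le2bH$ at its start, and *closed* otherwise. Throughout a closed block, $w_t^{12}\le e^{-H/2}$. Hence
$$P\le\Gamma\,\mathbb E\sum_{i\text{ open}}g^{(i)}+\delta g/M,$$
and it suffices to prove that
$$\mathbb E\sum_{i\text{ open}}g^{(i)}\le g\big(1-(2-C\delta)/M\big).\tag{17}$$
We may assume that the left side of (17) exceeds $g(1-2/M)$. Since $\sum_ig^{(i)}\le g$, this implies
$$g-\sum_ig^{(i)}\le\frac{2g}M,\qquad\mathbb E\sum_{i\text{ closed}}g^{(i)}\le\frac{2g}M.\tag{18}$$

**Step 1: the schedule is nearly constant across blocks.** Let $\bar u_i,\bar v_i$ be the averages of $u_t,v_t$ over block $i$. By (18) and superadditivity of each term,
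$$\sqrt u-\frac1J\sum_i\sqrt{\bar u_i}\le4N^{-3/4},\qquad\text{so}\qquad\frac1J\sum_i(\sqrt{\bar u_i}-\sqrt u)^2\le8\sqrt u\,N^{-3/4}.$$
The Cauchy–Schwarz inequality and $s>1/N$ give
$$\frac1J\sum_i|\bar u_i-u|\le6s^{3/4}N^{-3/8}\le6s\delta^2.$$
The same holds for $v$. Thus $\varepsilon_i=(|\bar u_i-u|+|\bar v_i-v|)/s$ satisfies $\sum_i\varepsilon_i\le12\delta^2J$.

The function $x\mapsto x/(Nx+D)$ is increasing and concave, and it vanishes at $0$. Hence
$$g^{(i)}\ge(1-\varepsilon_i)H/M.\tag{19}$$
By (18) and (19), the expected number of closed blocks is at most $C\delta^2J$.

Call $i$ *calm* if the average of $\varepsilon$ over every interval of indices starting at $i$ is at most $\delta$. As in the rising sun lemma, a scan from left to right covers the other indices by disjoint intervals of average above $\delta$. So at most $12\delta J$ indices are not calm.

Put $J'=\lfloor\delta J\rfloor$ and $A=\lceil N^3\rceil$. Call $i$ *admissible* if $i+A+J'\le J$ and both $i$ and $i+A$ are calm. All but $C\delta J$ indices are admissible.

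**Step 2: windows.** Scan the blocks in order. Start a *window* of $A$ blocks at each admissible open block that is not inside an earlier window. The starting times are stopping times. The windows cover all admissible open blocks, so their expected number is at least $(1-C\delta)J/A$.

After a window, let $\rho$ be the number of consecutive closed blocks, capped at $J'$. These runs of closed blocks are disjoint. By calmness and (19), each run has total weight at least $(1-\delta)\rho H/M$. We will show that, given the past at the start of a window,
$$\mathbb E\rho\ge(2-C\delta)A/M.\tag{20}$$
This gives $\mathbb E\sum_{i\text{ closed}}g^{(i)}\ge(2-C\delta)g/M$, and hence (17).

**Step 3: dispersion at the end of a window.** Condition on the past at the start of a window, where $|X|\le2bH$. Let $t_1$ be its end, and put $\omega=\max(u,v)+\delta s$. Theorem 3.1, the bound $\Phi\ge|\Theta|$ and calmness give
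$$\mathbb E|X_{t_1}|+2bH\ge AH\max\big((1-\delta)^2s/M,\ |u-v|-\delta s\big)\ge(2-C\delta)\,\omega AH/M.$$
For the last inequality, use the first term if $|u-v|\le2\delta s$, since then $\omega\le(1/2+2\delta)s$. Otherwise the second term is at least $\delta s\ge2\omega/M$.

We now truncate. At each round of the window, the gap of arm 1 exceeds $3bA^2H$ with probability at most $1/A$, by Markov's inequality. The same holds for arm 2. The jumps made from such gaps therefore have expected sum at most $2bH$. The other jumps, together with the initial value of $|X|$, sum to at most $\Lambda=\exp(4bA^2H)$. Since $\delta\omega A/M\ge1$, we obtain
$$\mathbb E\min(|X_{t_1}|,\Lambda)\ge(2-C\delta)\,\omega AH/M.\tag{21}$$

**Step 4: closing the gap takes time.** Condition on $\mathcal F_{t_1}$, with $X_{t_1}\ge0$, say. Put $x=\min(X_{t_1},\Lambda)$, and consider the stopping time $t_2=t_1+\rho H$. If $\rho<J'$, the block starting at $t_2$ is open, so
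$$Y_{2,t_2}\ge Z_{t_2}\ge Y_{1,t_2}-2bH\ge Y_{2,t_1}+x-2bH.$$
By optional stopping in (1) and calmness, $\mathbb E[Y_{2,t_2}-Y_{2,t_1}]\le\omega H\,\mathbb E\rho$. Therefore
$$\omega H\,\mathbb E\rho\ge x-2bH-\Lambda\,\mathbb P(\rho=J')\ge x-2bH-\frac\Lambda{J'}\,\mathbb E\rho.$$
Since $J=2^{H^2}/H$ and $H\ge N^{10}$, we have $\Lambda/J'\le\delta\omega H$. Taking expectations and using (21) proves (20). ∎

*End of the proof of Theorem 4.1.* Let $H_0$ be a large power of $2$, and put
$$H_{k+1}=2^{H_k^2},\qquad k_0=\log^* H_0^3,\qquad N_k=\nu(k+k_0).$$
Since $H_{k+1}^3\le\exp(H_k^3)$, we have $\log^* H_k^3\le k+k_0$. For $H_0$ large, the triple $(H_k,N_k,N_{k+1})$ satisfies the conditions of Proposition A.4 for every $k$.

At horizon $H_0$, we have $P\le S\le(2bN_0+D)g_{N_0}$. The product $\prod_k(1+CN_k^{-17/16})$ converges. Hence $P\le CH_k/N_k$ at horizon $H_k$, for all $k$.

For $H_{k+1}\le n<H_{k+2}$, cut the horizon into blocks of length $H_k$ and a remainder. This gives
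$$P\le Cn/N_k+H_k\le Cn/\log^* n.$$
Smaller values of $n$ are covered by the constant. ∎

## A.3 Proof of the lower bound in Theorem 5.1

Here constants may also depend on $K$. Put $L=\log^* n$ and $\Delta=1/(8L)$, and use the losses given in the theorem. Write $\langle f\rangle=\frac1n\sum_{t<n}\mathbb Ef_t$, and put
$$G_t=G_{K,t},\qquad\gamma=\langle\mathbb 1_{G>1}\rangle,\qquad d_t=\eta-(Z_{t+1}-Z_t)=\mu_t+\eta\Delta\mathbb 1_{I_t=K}.$$
Since $\mathrm{Reg}_n=\Delta n\langle1-p_K\rangle\ge\Delta n\gamma/2$, it suffices to show that $\gamma\ge c$.

By (1), $\mathbb EG_{i,n}\le n\langle d\rangle+\log K$ for every $i$. Apply Theorem 3.1 to arms $1$ and $K$, and use $|Y_1-Y_K|\le G_1+G_K$. This gives
$$\langle d\rangle\ge(1-o(1))\,\frac{\eta}{2L}.\tag{22}$$

Let $H_1=\sqrt n$ and $H_{k+1}=\frac14\log H_k$. Let $H$ be one of $H_1,\dots,H_{\lfloor L/2\rfloor}$. For large $n$, we have $\log^* H\ge L/3$ and $H\ge L^4$. The bands $E_H=(\frac12\log H,\,H+\eta]$ are disjoint and lie above $1$.

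Consider the increment of $\min(G_t,H)$.

- If $G_t\le\frac12\log H$, then $G_{t+1}\le H$, and the increment has the same conditional mean as $d_t-\eta\Delta$.
- If $G_t\in E_H$, the increment is at least $d_t-\eta$.
- If $G_t>H+\eta$, the increment is zero.

The increments sum to at most $H$, so
$$\eta\langle\mathbb 1_{G\in E_H}\rangle\ge\langle d\rangle-\langle\mu\mathbb 1_{G>H}\rangle-2\eta\Delta-H/n.\tag{23}$$

To bound the second term, cut time into blocks of length $\lfloor\sqrt H\rfloor$ and a remainder. If a block starts with $G>H/2$, then $G>1$ throughout it. These blocks thus have expected total length at most $\gamma n$. On each of them, (4) and Theorem 4.1 bound the conditional average of $\mu_t$ by $C/L$. In any other block, $G$ exceeds $H$ with probability at most $2\eta/\sqrt H$. Hence
$$\langle\mu\mathbb 1_{G>H}\rangle\le C\gamma/L+C/L^2.$$
Summing (23) over the bands and using (22), we get $\eta\gamma\ge\eta/8-C\gamma-o(1)$. So $\gamma\ge c$ for large $n$. ∎

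## A.4 Proof of Proposition 6.1

Constants may again depend on $K$. Put $\varepsilon=|\eta'-\eta|$. Taking the constant in the statement large, we may assume $\varepsilon\le\eta$.

Along a given sequence of choices, compute $(Y,p)$ with rate $\eta$ and $(Y',p')$ with rate $\eta'$. Put
$$r_t=\max_i(Y'_{i,t}-Y_{i,t})-\min_i(Y'_{i,t}-Y_{i,t}),\qquad z_t=a_{I_t,t}\Big(\frac1{p_{I_t,t}}-1\Big).$$
Then $r_0=0$ and $|\log(p'_{i,t}/p_{i,t})|\le r_t$. Since $1/p_i-1=\sum_{j\ne i}e^{Y_i-Y_j}$, we have $|1/p'_{i,t}-1/p_{i,t}|\le2r_t(1/p_{i,t}-1)$ as long as $r_t\le1$. In that case,
$$r_{t+1}\le r_t(1+4z_t)+\varepsilon(1+z_t/\eta)\le(r_t+C\varepsilon)(1+4z_t).$$

The function $x\mapsto\log(1+x)$ is subadditive and at most $\min(x,\sqrt x)$. So, under $\mathbb P^\eta_n$,
$$\mathbb E[\log(1+4z_t)\mid\mathcal F_t]\le\sum_{i\ne j}p_{i,t}\log\Big(1+\frac{4a_{i,t}p_{j,t}}{p_{i,t}}\Big)\le C\sum_{i<j}w_t^{ij}.$$
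By Theorem 4.1 and Markov's inequality, $\prod_{t<n}(1+4z_t)\le e^{C'n/\log^* n}$ on an event $E$ with $\mathbb P^\eta_n(E)\ge3/4$.

Choose the constant in the statement so that $C\varepsilon n^2e^{C'n/\log^* n}\le1/4$. On $E$, induction then gives $r_t\le1/(4n)$ for all $t\le n$. The likelihood ratio $d\mathbb P^{\eta'}_n/d\mathbb P^\eta_n$ is therefore at least $e^{-1/4}$ on $E$, and
$$\|\mathbb P^\eta_n-\mathbb P^{\eta'}_n\|_{TV}\le1-\tfrac34e^{-1/4}<\tfrac12.\qquad∎$$
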